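# The limits of efficient cost sharing in metric traveling salesman games

Claude

*Autonomous unpublished manuscript*

**Abstract** In a metric traveling salesman game, a cost share that recovers the Held–Karp bound can be computed in polynomial time. Caprara and Letchford showed how to improve such cost shares with *assignable* inequalities, and asked how far from optimal the results can be. We show that every metric instance of the traveling salesman problem (TSP) can be lifted to a game with non-empty core, with arbitrarily little loss of integrality gap or hardness of approximation. It follows that the worst-case ratio between the optimal cost share and the Held–Karp bound is exactly the integrality gap of the subtour relaxation. Adding all weakened clique tree inequalities cannot guarantee more than three quarters of the optimum. Moreover, any polynomial-time algorithm that recovers a fraction $\gamma$ of the cost in games with non-empty core can be used to estimate the metric TSP optimum within any factor greater than $1/\gamma$. Finally, we prove that testing non-emptiness of the core is $\Delta_2^p$-complete for metric traveling salesman and vehicle routing games.

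## 1 Introduction

When one vehicle serves several customers, the cost of its trip has to be divided among them. The *traveling salesman game* [17,18] models this situation. There are a set $V$ of $n$ players, a depot $0\notin V$, and costs $c_e\ge 0$ on the edges of the complete graph on $V\cup\{0\}$. The cost $c(S)$ of a non-empty coalition $S\subseteq V$ is that of a cheapest circuit on $S\cup\{0\}$. The game is *metric* if the edge costs satisfy the triangle inequality.

A *cost share* is a vector $w\in\mathbb R^V$ such that

$$\sum_{i\in S}w_i\le c(S),\qquad \emptyset\ne S\subseteq V. \tag{1}$$

Its *value* is $\sum_{i\in V}w_i$, and it is *$\gamma$-budget balanced* if this value is at least $\gamma c(V)$. The cost shares of value $c(V)$ form the *core*, which may be empty even for metric games [18]. The *Optimal Cost Share Problem* (OCSP) asks for a cost share of maximum value.

For metric games, Faigle et al. [5] showed that a cost share whose value is the Held–Karp bound can be found in polynomial time. This approach was extended to asymmetric costs in [19], and a recent account is given in [1]. Caprara and Letchford [4] placed it in a general framework. They identified the valid inequalities that yield cost shares, which they called *assignable*, and showed that clique tree inequalities become assignable after a suitable weakening. On the negative side, the OCSP is strongly NP-hard (a result of Goemans reported in [4]), and testing non-emptiness of the core is NP-hard [3,16].

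Three questions arise from [4]. Which further inequalities are assignable? How far can efficiently computable cost shares be from the optimal one? Is testing non-emptiness of the core in NP?

Since assignable inequalities form only a subclass of the valid ones, one might hope that the optimal cost share is easier to approximate than the optimal tour. Our main result, Theorem 2, shows that it is not. It converts any metric TSP instance into a game with *non-empty core*, consisting of scaled copies of the instance and one edge of negligible cost. We draw three consequences for metric games.

- The worst-case ratio between the optimal cost share and the Held–Karp bound equals the integrality gap of the subtour relaxation (Theorem 3). Thus the 4/3 conjecture for the TSP holds if and only if the cost share of [5] always has at least 3/4 of the optimal value.
- The strongest relaxation proposed for the traveling salesman game in [4], which has all weakened clique tree inequalities, guarantees no more than 3/4 of the optimal value (Theorem 4).
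- No polynomial-time method for the OCSP has a better guarantee than can be approached when estimating the cost of an optimal tour (Theorem 5). In particular, the OCSP has no polynomial-time approximation scheme unless P = NP. We know of no earlier inapproximability result for it.

We also give an explicit assignable weakening of every valid inequality with metric coefficients (Theorem 1). Lastly, we show that testing non-emptiness of the core is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ (Theorem 6). It is therefore not in NP unless NP = coNP. We do not determine the worst-case ratio between $c(V)$ and the optimal cost share.

Our construction uses Bird's allocation for spanning tree games [2] and the classical tree-doubling argument. Composing an instance with copies of itself is a familiar way of amplifying a gap (see, e.g., [10]). Here we use it to make the core non-empty.

Section 2 collects notation and basic facts, and Sect. 3 presents the weakening and lifting theorems. We apply the lifting to worst-case ratios in Sect. 4 and treat the complexity of the core in Sect. 5. Section 6 lists what remains open.

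## 2 Preliminaries

### 2.1 Games and bounds

Unless stated otherwise, *game* means metric traveling salesman game with rational edge costs, not all zero. Distinct vertices may be at distance zero. We set $c(\emptyset)=0$ and $c(\{i\})=2c_{0i}$. By shortcutting, $c(S)$ is also the least cost of a closed walk visiting $S\cup\{0\}$, so $c$ is monotonic.

For a vector $w$ other than $c$, we write $w(S)=\sum_{i\in S}w_i$. For a vertex set $R$, $\delta(R)$ is the set of edges with exactly one end in $R$.

For a game $G$, let $\operatorname{tsp}(G)=c(V)$ and let $\operatorname{ocs}(G)$ be the value of an optimal cost share. The core is non-empty if and only if these two numbers are equal. By linear programming duality,

$$\operatorname{ocs}(G)=\min\Big\{\sum_{S}c(S)z_S:\ \sum_{S\ni i}z_S=1\ \ (i\in V),\ \ z\ge0\Big\}. \tag{2}$$

The Held–Karp bound is

$$\operatorname{hk}(G)=\min\{cx:\ x(\delta(R))\ge2\ \ (\emptyset\ne R\subseteq V),\ \ x\ge0\}. \tag{3}$$

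For metric costs, adding degree equations to (3) does not change its value [7]. Let $\rho$ be the *integrality gap*, that is, the supremum of $\operatorname{tsp}(G)/\operatorname{hk}(G)$. It is known that $4/3\le\rho<3/2$ [11,20], and the *4/3 conjecture* states that $\rho=4/3$ (see [6]). By [5],

$$\operatorname{hk}(G)\le\operatorname{ocs}(G)\le\operatorname{tsp}(G)\le\rho\operatorname{hk}(G). \tag{4}$$

Following [4], an inequality $\alpha x\ge\beta$ is *assignable* if there is a vector $\sigma\in\mathbb R^V$ with $\sigma(V)=\beta$ such that $\alpha x\ge\sigma(S)$ whenever $x$ is the incidence vector of a circuit on $S\cup\{0\}$, $S\neq\emptyset$. Minimizing $cx$ over any system of assignable inequalities gives the value of a cost share, which can be read from the dual solution [4].

### 2.2 Grafting

**Definition 1** Let $G$ be a game with player set $V$, and let $H_i$ be a game for each of some players $i\in V$. To *graft* the $H_i$ onto $G$, identify the depot of $H_i$ with $i$ and take shortest-path distances in the union of the graphs. The depot of the resulting game is that of $G$.

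The pieces meet only in cut vertices, so distances within each piece are unchanged.

**Observation 1** *Let $G'$ be the grafted game and $S$ a coalition in it. Let $S_i$ be the set of players of $H_i$ in $S$, and let $\bar S$ consist of those $i\in V$ with $i\in S$ or $S_i\ne\emptyset$. Then*

$$c_{G'}(S)=c_G(\bar S)+\sum_i c_{H_i}(S_i). \tag{5}$$

*Moreover, $\operatorname{hk}(G')\le\operatorname{hk}(G)+\sum_i\operatorname{hk}(H_i)$.*

*Proof* Consider a closed walk visiting $S\cup\{0\}$ in the union of the graphs. Its edges in $G$ form a closed walk visiting $\bar S\cup\{0\}$. If $S_i\ne\emptyset$, its edges in $H_i$ form a closed walk visiting $S_i\cup\{i\}$. Conversely, such walks can be spliced together. This proves (5).

Next, take the union of optimal solutions of (3) for the pieces, and let $R$ be a non-empty set of players of $G'$. If $R$ meets $V$, then the solution for $G$ contributes at least 2 to $\delta(R)$. Otherwise, $R$ contains a player of some $H_i$ but not its depot, and the solution for $H_i$ contributes at least 2. ∎

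### 2.3 Theta graphs

For $\ell\ge2$, let $\Theta_\ell$ consist of two *hubs* joined by three internally disjoint paths, each with $\ell$ edges of unit length. The other vertices are called *inner*. This is the standard example showing that $\rho\ge4/3$.

**Observation 2** *A shortest closed walk in $\Theta_\ell$ that visits a given hub and all inner vertices has length $4\ell-2$. One such walk visits both hubs.*

*Proof* Along each path, the numbers of traversals of the edges have the same parity. If this parity is odd, the path contributes at least $\ell$. If it is even, the path contributes at least $2\ell-2\ge\ell$, since at most one of its edges is unused. The walk has even degree at a hub, so some path is even. This gives the lower bound. It is attained by the circuit formed by two paths, together with two copies of all but one edge of the third. ∎

## 3 Two ways of making inequalities assignable

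We first make a valid inequality assignable by charging a fee at the depot. We then show that grafting makes this fee negligible.

### 3.1 Weakening

Take a minimum spanning tree on $V\cup\{0\}$, rooted at the depot. Let $b_i$ be the cost of the edge from $i$ to its parent, and let $\tau=b(V)$ be the cost of the tree. The vector $b$ is Bird's allocation [2]. Note that $0<\tau\le c(V)$.

**Lemma 1** *For every $S\subseteq V$, we have $c(V)\le c(S)+2b(V\setminus S)$.*

*Proof* Take a cheapest circuit on $S\cup\{0\}$ and add two copies of the parent edge of each $i\in V\setminus S$. All degrees are even. The multigraph is connected, because following parent edges from any vertex leads to $S\cup\{0\}$. An Euler tour of it visits all players. ∎

**Theorem 1** *Let $\alpha x\ge\beta$ be valid for the Hamiltonian circuits on $V\cup\{0\}$, where $\alpha\ge0$ satisfies the triangle inequality. Let $\tau$ be the cost of a minimum spanning tree with respect to $\alpha$. Then the following inequality is assignable:*

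$$\alpha x+\Big(\tau-\frac\beta2\Big)\,x(\delta(0))\ge2\tau. \tag{6}$$

*Proof* Let $x$ be a circuit on $S\cup\{0\}$. Lemma 1, applied with costs $\alpha$, gives $\alpha x\ge\beta-2\tau+2b(S)$. Since $x(\delta(0))=2$, the left-hand side of (6) is at least $2b(S)$. So we can take $\sigma=2b$. ∎

On Hamiltonian circuits, (6) is equivalent to the original inequality. Any valid inequality can be given metric coefficients by adding multiples of the degree equations.

For example, consider a comb with $s$ teeth that cover the handle and avoid the depot. In cut form it has $\beta=3s+1$ and $\tau=2s$, and (6) is exactly the weakened comb inequality (30) of [4].

### 3.2 Lifting

**Definition 2** Let $p$ be a probability vector on $V$ and let $f\ge0$. A game is *$(p,f)$-fair* if

$$c(S)+f\ge p(S)\,\big(c(V)+f\big),\qquad \emptyset\ne S\subseteq V.$$

In words, if every coalition must pay an additional fee $f$, then dividing the total in the proportions $p$ gives a point of the core. Since $p(S)\le1$, the property is preserved when $f$ increases.

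**Observation 3** *Every game is $(b/\tau,\tau)$-fair.*

*Proof* Let $p=b/\tau$. By Lemma 1 and the inequality $2\tau\le c(V)+\tau$,

$$c(S)+\tau\ \ge\ c(V)+\tau-2\tau\big(1-p(S)\big)\ \ge\ p(S)\big(c(V)+\tau\big).\qquad∎$$

The key point is that the amount charged to a player can serve as the fee of a game grafted onto that player.

**Lemma 2** *Let $G$ be $(p,f)$-fair, let $H$ be $(q,g)$-fair, and let $\lambda>0$ satisfy $\lambda g\le\operatorname{tsp}(G)+f$. Obtain $G'$ by grafting onto each player $i$ of $G$ a copy of $H$ with costs multiplied by $\lambda p_i$. Then*

$$\operatorname{tsp}(G')=\operatorname{tsp}(G)+\lambda\operatorname{tsp}(H),\qquad \operatorname{hk}(G')\le\operatorname{hk}(G)+\lambda\operatorname{hk}(H).$$

*Moreover, $G'$ is $(r,f)$-fair, where $r$ gives weight $p_iq_j$ to player $j$ of the copy at $i$, and weight $0$ to the players of $G$.*

*Proof* The two displayed relations follow from Observation 1, because $\sum_i p_i=1$.

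Put $F=\operatorname{tsp}(G)+f$. The game $H$ with costs multiplied by $\lambda$ is $(q,\lambda g)$-fair, and hence $(q,F)$-fair. Let $S$ be a non-empty coalition of $G'$, so that $\bar S\ne\emptyset$. Using (5), then the fairness of $G$, and then the fairness of the scaled game, we obtain

$$\begin{aligned}
c_{G'}(S)+f&=c_G(\bar S)+f+\sum_i\lambda p_i\,c_H(S_i)\\
&\ge\sum_{i:\,S_i\ne\emptyset}p_i\big(F+\lambda c_H(S_i)\big)\\
&\ge\sum_{i:\,S_i\ne\emptyset}p_i\,q(S_i)\big(F+\lambda\operatorname{tsp}(H)\big)\\
&=r(S)\big(\operatorname{tsp}(G')+f\big).\qquad∎
\end{aligned}$$

Thus the game grows while the fee stays fixed. Iterating gives our main result.

**Theorem 2** *Let $G$ be a metric traveling salesman game with $n$ players and minimum spanning tree cost $\tau$, and let $k\ge1$. In time polynomial in $k$, $n^k$ and the size of $G$, one can construct a metric traveling salesman game $G^{(k)}$ and a probability vector $r$ on its players such that:*

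*(a) $\operatorname{tsp}(G^{(k)})=\tau+(2^k-1)\operatorname{tsp}(G)$;*

*(b) $\operatorname{hk}(G^{(k)})\le\tau+(2^k-1)\operatorname{hk}(G)$;*

*(c) the vector $\operatorname{tsp}(G^{(k)})\,r$ lies in the core of $G^{(k)}$.*

*Proof* Let $p=b/\tau$ and $J_1=G$. Obtain $J_{m+1}$ by grafting onto each player $i$ of $G$ a copy of $J_m$ scaled by $2p_i$.

We claim that each $J_m$ is $(q^m,\tau)$-fair for some $q^m$. For $m=1$ this is Observation 3. The inductive step is Lemma 2 with $f=g=\tau$ and $\lambda=2$, which applies because $2\tau\le\operatorname{tsp}(G)+\tau$. The same induction gives

$$\operatorname{tsp}(J_k)=(2^k-1)\operatorname{tsp}(G),\qquad\operatorname{hk}(J_k)\le(2^k-1)\operatorname{hk}(G).$$

Now take the game with a single player at distance $\tau/2$ from the depot. We call its edge the *trunk*. This game is $(1,0)$-fair, and its tour cost and Held–Karp bound both equal $\tau$. Let $G^{(k)}$ be obtained by grafting $J_k$ onto its player. Lemma 2 with $f=0$, $g=\tau$ and $\lambda=1$ gives (a) and (b), and shows that $G^{(k)}$ is $(r,0)$-fair. This is (c).

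The game $G^{(k)}$ has $1+n+\dots+n^k$ players. Its scale factors and the non-zero entries of $r$ are products of at most $k$ numbers of the form $2p_i$ or $p_i$. They are therefore computable from a minimum spanning tree of $G$ within the stated time. ∎

In polyhedral terms, (c) says that the strongest valid inequality with left-hand side $cx$ is assignable in $G^{(k)}$, with no weakening.

## 4 Application to worst-case ratios

### 4.1 The Held–Karp cost share

**Theorem 3** *The supremum of $\operatorname{ocs}(G)/\operatorname{hk}(G)$ over metric traveling salesman games equals the integrality gap $\rho$. The same holds over those games whose core is non-empty.*

*Proof* By (4), the supremum is at most $\rho$. Conversely, for any game $G$, Theorem 2 gives games with non-empty core such that

$$\frac{\operatorname{ocs}(G^{(k)})}{\operatorname{hk}(G^{(k)})}\ge\frac{\tau+(2^k-1)\operatorname{tsp}(G)}{\tau+(2^k-1)\operatorname{hk}(G)}.$$

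The right-hand side tends to $\operatorname{tsp}(G)/\operatorname{hk}(G)$ as $k\to\infty$. ∎

Together with (2), this gives a form of the 4/3 conjecture in which no circuit has to visit all vertices.

**Corollary 1** *The 4/3 conjecture holds if and only if, in every metric instance, some non-negative combination of circuits through the depot covers each player exactly once and costs at most 4/3 times the Held–Karp bound.*

Theorem 3 also holds for the asymmetric metric games of [19], with the directed Held–Karp bound and its integrality gap. Indeed, Observation 1 and Lemma 2 carry over directly. In place of Observation 3, take $f=\sum_i c(\{i\})$ and $p_i=c(\{i\})/f$. Serving each missing player by a separate round trip gives $c(V)\le c(S)+f(1-p(S))$, so the game is $(p,f)$-fair. The construction with $\lambda=1$ and a trunk of round-trip cost $f$ then gives a game with non-empty core, tour cost $f+k\operatorname{tsp}(G)$, and bound at most $f+k\operatorname{hk}(G)$.

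### 4.2 Weakened clique tree inequalities

A *clique tree* consists of pairwise disjoint *handles* $H_1,\dots,H_h$ and pairwise disjoint *teeth* $T_1,\dots,T_s$ whose intersection graph is a tree. Each handle meets an odd number of teeth, and at least three. Each tooth has a vertex in a handle and a vertex in no handle. There are $h+s-1$ intersecting pairs, so $s$ is odd, and $s=3$ forces $h=1$. A clique tree with one handle is a *comb*.

Put $\theta=1$ if the depot lies in a tooth, and $\theta=0$ otherwise. The weakened clique tree inequality of [4, Theorem 8] is

$$\sum_{i=1}^h x(\delta(H_i))+\sum_{j=1}^s x(\delta(T_j))+\Big(\frac{s-1}2-\theta\Big)x(\delta(0))\ \ge\ 2h+4s-2-2\theta. \tag{7}$$

Let $\operatorname{ct}(G)$ be the minimum of $cx$ subject to the constraints of (3), the degree equations of the players, and all inequalities (7). This is the value guaranteed by [4, Corollary 7].

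**Theorem 4** *For every $\varepsilon>0$, there is a metric traveling salesman game $G$ with non-empty core such that $\operatorname{ct}(G)\le(3/4+\varepsilon)\operatorname{ocs}(G)$.*

To prove this, apply Theorem 2 to $\Theta_\ell$, with one hub as depot and all other vertices as players. The lifted game has the shortest-path metric of a graph whose blocks are the trunk and scaled copies of $\Theta_\ell$. Each copy is attached towards the depot by one of its hubs. Join a new depot $0$ to the old one by an edge of length zero, and call the resulting graph $\Gamma$.

Define edge weights $\mu$ to be 6 on the new edge, 2 on the trunk and 1 elsewhere. Every block that is split by a vertex set contributes at least 2 to the weight of its cut.

**Lemma 3** *Every comb $H,T_1,T_2,T_3$ in $\Gamma$ with $0\in T_1$ satisfies $\mu(\delta(H))+\sum_j\mu(\delta(T_j))\ge10$.*

*Proof* Suppose that the sum is at most 9. Then each of the four cuts has weight at most 3, so each of the four sets splits exactly one block. The edges between $T_j\cap H$ and $T_j\setminus H$ have total weight

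$$\tfrac12\big(\mu(\delta(T_j\cap H))+\mu(\delta(T_j\setminus H))-\mu(\delta(T_j))\big)>0 .$$

Hence $T_j$ contains both ends of an edge $e_j\in\delta(H)$. It follows that $\delta(H)=\{e_1,e_2,e_3\}$ and that $\mu(\delta(T_j))=2$ for all $j$.

The edges $e_1,e_2,e_3$ lie in one theta block. A cut in a theta graph meets the three paths with the same parity, so there is one $e_j$ on each path.

The tooth $T_1$ contains the ends of $e_1$ and no end of $e_2$ or $e_3$. It therefore splits this block, and no other. By parity, its two cut edges lie on the same path, so one side of the cut within the block consists of inner vertices of that path. This side cannot contain both $e_2$ and $e_3$, and so it is the side of $T_1$. Thus $T_1$ contains neither hub of the block.

However, one of these hubs is joined to $0\in T_1$ by a path through other blocks, none of which is split by $T_1$. This is a contradiction. ∎

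*Proof of Theorem 4* We must convert $\mu$ into a point that satisfies the degree equations. Fix $0<\eta\le1/4$ and a large even integer $K$. Replace each vertex of $\Gamma$ other than $0$ by a *class* of $K$ players at the same location, and let $\{0\}$ be a class by itself. Call the resulting game $G$. Its tour cost is that of the lifted game. Its core is non-empty, since we can charge each original share to one member of the corresponding class and charge the other players nothing.

For each edge $e$ of $\Gamma$, spread the amount $(1+\eta)\mu_e$ evenly over the edges between the two classes. Weighted degrees in $\Gamma$ are at most 8, so each player receives degree at most $10/K$. Within each class, give all edges a common value so that the degrees become 2. Call this point $x$.

Let $R$ be a non-empty proper subset of the vertices. Form $R^*$ by moving each class entirely to a side of the cut that holds at least half of it. Let $j_v\le K/2$ be the number of vertices moved in class $v$. Then

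$$x(\delta(R))\ge x(\delta(R^*))+\sum_v \phi(j_v),\qquad \phi(j)=\Big(2-\frac{10}K\Big)\frac{j(K-j)}{K-1}-\frac{10j}K .$$

The function $\phi$ is concave with $\phi(0)=0$. As $K\to\infty$, we have $\phi(1)\to2$, $\phi(2)\to4$ and $\phi(K/2)\to\infty$. Choose $K$ so that $\phi(1)\ge2-\eta/2$ and $\phi(j)\ge4-\eta$ for $2\le j\le K/2$. There are then three cases:

- if $R$ splits no class, then $x(\delta(R))\ge2+2\eta$;
- if $R$ or its complement is a single player, then $x(\delta(R))=2$;
- otherwise, at least two vertices are moved, or one is moved and $R^*$ is non-empty and proper; hence $x(\delta(R))\ge4-\eta$.

In particular, $x$ satisfies the constraints of (3). Since $x(\delta(0))\ge6$, the left-hand side of (7) minus its right-hand side is at least $s-1-4\theta$. This is non-negative unless $s=3$ and $\theta=1$.

In that remaining case, (7) requires the four cuts of a comb to have total value at least 10. Each of these cuts has at least two vertices on both sides. If one of them splits a class, the total is at least $4-\eta+3(2+2\eta)>10$. If none does, Lemma 3 applies. So $x$ is feasible.

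The scale factors of the copies of $\Theta_\ell$ sum to $2^k-1$. By Observation 2,

$$\frac{\operatorname{ct}(G)}{\operatorname{ocs}(G)}\le(1+\eta)\,\frac{\tau+(2^k-1)\,3\ell}{\tau+(2^k-1)(4\ell-2)},$$

where $\tau\le3\ell$. It remains to take $\eta$ small and $k,\ell$ large. ∎

We have $\operatorname{ct}(G)\ge\operatorname{hk}(G)$ for every game. So, if the 4/3 conjecture is true, the worst-case guarantee is exactly 3/4 both with and without the inequalities (7).

### 4.3 Arbitrary polynomial-time methods

**Theorem 5** *Suppose that a polynomial-time algorithm finds a $\gamma$-budget balanced cost share for every metric traveling salesman game with non-empty core. Then, for each fixed $\varepsilon>0$, one can compute in polynomial time, for every metric TSP instance $G$, a number between $(\gamma-\varepsilon)\operatorname{tsp}(G)$ and $\operatorname{tsp}(G)$.*

*Proof* Choose $k\ge 1$ with $2^{-k}\le\varepsilon$. Run the algorithm on $G^{(k)}$, and let $W$ be the value of the cost share returned. By Theorem 2 and the inequality $\tau\le\operatorname{tsp}(G)$,

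$$\gamma(2^k-1)\operatorname{tsp}(G)\le W\le2^k\operatorname{tsp}(G).$$

The number $W/2^k$ is as required. ∎

For every $a<123/122$, it is NP-hard to distinguish metric instances with optimum at most a given $t$ from those with optimum greater than $at$ [12]. Hence:

**Corollary 2** *Unless P = NP, for no $\gamma>122/123$ can a $\gamma$-budget balanced cost share be found in polynomial time for all metric traveling salesman games with non-empty core.*

Stronger gap results for the TSP, such as the factor $111/110$ of [15], transfer in the same way.

Theorem 2 also limits approximate pricing in column generation. By part (c), the minimum of $c(S)/r(S)$ over coalitions of $G^{(k)}$ with $r(S)>0$ equals $\operatorname{tsp}(G^{(k)})$. Approximating the best cost-to-prize ratio of a route is thus also at least as hard as estimating the metric TSP optimum.

## 5 Application to testing the core

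In a *vehicle routing game*, players have demands, and $c(S)$ is the least cost of serving $S$ by routes that respect a vehicle capacity. For metric costs and capacity at least the total demand, it coincides with the traveling salesman game. Corollary 2 therefore applies to it as well.

When coalition costs are computable in polynomial time, testing non-emptiness of the core is in coNP [8]. The corresponding problem for the core with coalition structures is $\Delta_2^p$-complete [9]. We show that the ordinary core of metric routing games has the latter complexity. All numbers are encoded in binary.

**Lemma 4** *The following problem is $\Delta_2^p$-hard. We are given non-negative integer lengths $d$ on the complete graph with vertex set $R$, and distinct vertices $s,t,t'\in R$. Let $A$ and $A'$ be the lengths of shortest Hamiltonian paths from $s$ to $t$ and from $s$ to $t'$, respectively. Decide whether $A\le A'$.*

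*Proof* Given a satisfiable CNF formula with $m$ variables, it is $\Delta_2^p$-complete to decide whether the last variable is true in the lexicographically largest satisfying assignment [14].

Apply the textbook reduction to directed Hamiltonicity [13, Sect. 8.5], omitting its sink. It has a source $s$, a vertex for each clause, and a bidirected path $P_i$ for each variable. A Hamiltonian path from $s$ to an end of $P_m$ traverses $P_1,\dots,P_m$ in order, with detours to the clause vertices. If left-to-right traversal is read as "true", the assignments that arise are exactly the satisfying ones.

Give length $2^{m-i}$ to the arcs that enter the right end of $P_i$ from $s$ or $P_{i-1}$, and length 0 to all other arcs. Distinct assignments have distinct lengths, all below $2^m$, and a lexicographically larger assignment is shorter.

Replace each vertex $v$ by a path $v^-v^0v^+$ of length zero, and each arc $(v,v')$ by an edge $\{v^+,v'^-\}$ of the same length. Give all missing edges length $2^m$. Take $s^-$ as the start, and let $t$ and $t'$ be the $+$ copies of the right and left ends of $P_m$. The Hamiltonian paths from $s^-$ to $t$ or $t'$ that avoid missing edges correspond to the directed paths above. So $A\le A'$ if and only if the last variable is true. ∎

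**Theorem 6** *Testing non-emptiness of the core is $\Delta_2^p$-complete, both for metric traveling salesman games and for metric vehicle routing games.*

*Proof* For membership, first compute $c(V)$ by binary search with an NP oracle. The core is empty if and only if (2) has a solution of cost less than $c(V)$. A basic solution has at most $n$ positive entries, each of polynomial size, and we can guess it together with routes for its coalitions. So one more oracle call suffices.

For hardness, it is enough to treat traveling salesman games. Take an instance as in Lemma 4. Let $N=|R|$, let $D$ be one more than the sum of all lengths, and put $K=ND$ and $M=2K$.

*Construction.* Add a depot $0$ and three players $u,v,y$ to $R$, and extend $d$ as follows:

- the edges $0u,\ 0v,\ 0y,\ 0t',\ uv,\ us$ have length $0$;
- the edges $uy$ and $ty$ have length $K$;
- all other new edges have length $2K$.

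Every path from $u$ to $0$ of length less than $2K$ has one of the forms

$$u\,0,\qquad u\,v\,0,\qquad u\,y\,0,\qquad u\,s\cdots t'\,0,\qquad u\,s\cdots t\,y\,0, \tag{8}$$

where the dots stand for vertices of $R$. A Hamiltonian circuit of length less than $2K$ must consist of a path of the second form and a path of the last form. Since $A<K$, the shortest Hamiltonian circuit has length $K+A$.

Let $P$ be the game with edge costs $d_e+M$. These lie in $[M,2M]$, so $P$ is metric, and $\operatorname{tsp}(P)=K+A+(N+4)M$.

Let $T$ be the game whose depot is a hub of $\Theta_3$ and whose players are the six inner vertices, with all distances multiplied by $M$. By Observation 2, $\operatorname{tsp}(T)=10M$. Each parent edge in its minimum spanning tree costs $M$, so Lemma 1 gives

$$c_T(S)\ge2M|S|-2M. \tag{9}$$

Graft $T$ onto the player $u$ of $P$. The resulting game has $c(V)=K+A+(N+14)M$. We show that its core is non-empty if and only if $A\le A'$.

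*The case $A>A'$.* Let $T_{ij}$ be the four players on the $i$th and $j$th paths of $\Theta_3$, so that $c_T(T_{ij})\le6M$. Every player belongs to exactly two of the coalitions

$$R\cup\{u,v,y\}\cup T_{12},\qquad R\cup\{u,y\}\cup T_{13},\qquad\{v\}\cup T_{23}.$$

Within $P$, serve them by the circuits $0\,v\,u\,s\cdots t\,y\,0$, $\ 0\,y\,u\,s\cdots t'\,0$ and $0\,v\,u\,0$, respectively. By (5), their costs are at most

$$K+A+(N+10)M,\qquad K+A'+(N+9)M,\qquad 9M.$$

These sum to $2c(V)-(A-A')<2c(V)$. Hence the core is empty.

*The case $A\le A'$.* Define

$$\pi_v=0,\qquad\pi_y=K,\qquad\pi_s=A-(N-1)D,\qquad\pi_i=D\quad(i\in R\setminus\{s\}).$$

Every subset of $R\cup\{v,y\}$ has $\pi$-weight at most $2K$.

We claim that the $d$-length of any path from $u$ to $0$ is at least the $\pi$-weight of its internal vertices. Only the paths in (8) need checking, and the first three forms are immediate. In the last two forms, a visit to $y$ adds $K$ to both quantities, so we need only consider the part within $R$. If this part misses a vertex of $R$, its weight is at most $A-D<0$. Otherwise its weight is $A$ and its length is at least $\min\{A,A'\}=A$. This proves the claim.

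Set $w_i=M+\pi_i$ for $i\in R\cup\{v,y\}$, set $w_u=0$, and charge $2M$ to each player of $T$. Then $w(V)=c(V)$.

Given a coalition $S$, let $S'=S\cap(R\cup\{v,y\})$ and let $S''$ be its set of players in $T$. A circuit on $S'\cup\{u,0\}$ has $|S'|+2$ edges and consists of two paths from $u$ to $0$. By the claim,

$$c_P(S'\cup\{u\})\ge w(S')+2M. \tag{10}$$

If $S''\ne\emptyset$, then (5), (9) and (10) give $c(S)\ge w(S)$. If $S''=\emptyset$ and $u\in S$, then (10) suffices. Otherwise $S=S'$, and $c(S)\ge(|S|+1)M\ge w(S)$ because $\pi(S)\le M$. Thus $w$ lies in the core. ∎

## 6 Conclusions

For metric traveling salesman games, restricting attention to assignable inequalities does not make approximation easier in the worst case. Both the integrality gap of the subtour relaxation and the difficulty of estimating the optimum are already present in games with non-empty core. In particular, a polynomial-time cost sharing method with a guarantee above 3/4 would estimate the metric TSP optimum within a factor below 4/3.

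Three questions remain open. The first is the worst-case ratio between $c(V)$ and the optimal cost share. It is at most $\rho$ by (4), and giving weight 1/2 to each of the three circuits of $\Theta_\ell$ shows that it is at least 4/3. We do not know whether it equals $\rho$. The second is the converse of Theorem 5: does every approximation algorithm for the metric TSP yield one for the OCSP with the same ratio? The third concerns vehicle routing games, for which our lower bounds make no use of the capacity and the exact ratios are unknown.

## References

1. Besson-Niebles, N., Bouveret, S., Brauner, N., Brulard, N.: Approximate stability of subadditive games and traveling salesman games. arXiv:2512.01470 (2025)
2. Bird, C.G.: On cost allocation for a spanning tree: a game theoretic approach. Networks **6**, 335–350 (1976)
3. Bläser, M., Shankar Ram, L.: Approximately fair cost allocation in metric traveling salesman games. Theory Comput. Syst. **43**, 19–37 (2008)
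4. Caprara, A., Letchford, A.N.: New techniques for cost sharing in combinatorial optimization games. Math. Program. **124**, 93–118 (2010)
5. Faigle, U., Fekete, S.P., Hochstättler, W., Kern, W.: On approximately fair cost allocation in Euclidean TSP games. OR Spektrum **20**, 29–37 (1998)
6. Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)
7. Goemans, M.X., Bertsimas, D.J.: Survivable networks, linear programming relaxations and the parsimonious property. Math. Program. **60**, 145–166 (1993)
8. Greco, G., Malizia, E., Palopoli, L., Scarcello, F.: On the complexity of core, kernel, and bargaining set. Artif. Intell. **175**, 1877–1910 (2011)
9. Greco, G., Malizia, E., Palopoli, L., Scarcello, F.: On the complexity of the core over coalition structures. In: Proceedings of IJCAI (2011)
10. Karger, D., Motwani, R., Ramkumar, G.D.S.: On approximating the longest path in a graph. Algorithmica **18**, 82–98 (1997)
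11. Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In: Proceedings of FOCS (2022)
12. Karpinski, M., Lampis, M., Schmied, R.: New inapproximability bounds for TSP. J. Comput. Syst. Sci. **81**, 1665–1677 (2015)
13. Kleinberg, J., Tardos, É.: Algorithm Design. Addison-Wesley, Boston (2006)
14. Krentel, M.W.: The complexity of optimization problems. J. Comput. Syst. Sci. **36**, 490–509 (1988)
15. Nagda, A., Raghavan, P., Thakurta, A.: Reinforced generation of combinatorial structures: hardness of approximation. arXiv:2509.18057 (2025)
16. Okamoto, Y.: Traveling salesman games with the Monge property. Discr. Appl. Math. **138**, 349–369 (2004)
17. Potters, J.A.M., Curiel, I.J., Tijs, S.H.: Traveling salesman games. Math. Program. **53**, 199–211 (1992)
18. Tamir, A.: On the core of a traveling salesman cost allocation game. Oper. Res. Lett. **8**, 31–34 (1989)
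19. Toriello, A., Uhan, N.A.: On traveling salesman games with asymmetric costs. Oper. Res. **61**, 1429–1434 (2013)
20. Wolsey, L.A.: Heuristic analysis, linear programming and branch and bound. Math. Program. Study **13**, 121–134 (1980)
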